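# Greedy Multi-Armed Sampling Is Optimal: Sharp Rates, Constants and Warm-up Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed sampling, a learner must sample from the softmax of $k$ unknown rewards, which it observes through $\sigma$-subgaussian bandit feedback. Pedramfar and Ravanbakhsh showed that greedy sampling is nearly optimal after a warm-up of order $\sigma^2\log T$ pulls per arm. Their bounds lose logarithmic factors and powers of the smallest target probability. With one initial pull per arm, they lose a further factor $\exp(O(\sqrt{\log T}))$.

We remove all of these losses. After $M$ initial pulls per arm, the expected KL divergence between the policy and the target at time $t$, in either direction, is $O(e^{\sigma^2/(2M)}k\sigma^2/t)$, uniformly over all reward vectors. The rate is minimax optimal, and the exponent $\sigma^2/(2M)$ is sharp. This determines how much warm-up each notion of policy-level regret requires. We also bound action-level regret without logarithmic losses. Finally, for Gaussian noise, the pure greedy algorithm has cumulative KL regret $(1+o(1))\frac{(k-1)\sigma^2}{2}\log T$ on every instance, and no algorithm improves this constant throughout a neighborhood of any instance.

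## 1 INTRODUCTION

Many learning problems ask for samples from a distribution $p\propto e^{r}$ when only noisy evaluations of the reward $r$ are available. Entropy-regularized reinforcement learning and the KL-regularized fine-tuning of language models are two examples. Pedramfar and Ravanbakhsh (2025) isolated the finite version of this task, *multi-armed sampling*, and asked how much exploration it needs. Their algorithm pulls each arm $M$ times and afterwards samples from the softmax of the empirical means. Their main result (Theorem 5 of that paper) gives simple regret $\tilde O(T^{-1/2})$ in total variation and $\tilde O(T^{-1})$ in KL divergence when $M\ge36\sigma^2\log T$.

That result leaves room for exploration to matter a great deal. Its KL bounds contain a factor $\alpha^{-2}$, where $\alpha=\min_ip_i$. This factor is at least $k^2$ and is exponential in the range of the rewards. The warm-up grows with the horizon, and taking $M=1$ costs a factor $\exp(O(\sqrt{\log T}))$. The forward-KL bounds also assume bounded noise.

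Later analyses of greedy sampling cover more general models, but they keep an exponential dependence on the reward range, as well as extra logarithms (Wu et al., 2025; Wang et al., 2026; Pedramfar and Ravanbakhsh, 2026). For bounded rewards, Ji et al. (2026) use optimism to obtain cumulative reverse-KL regret $\tilde O(k\log^2T)$, against a lower bound $\Omega(k\log(T/k))$. Appendix A discusses these works in more detail.

We show that the unmodified greedy algorithm is optimal. The proof runs the algorithm in continuous time, where the arms become independent birth processes. An overestimated arm is pulled sooner and corrects itself. An underestimated arm is delayed, and the expected length of this delay produces the factor $e^{\sigma^2/(2M)}$. No confidence event or union bound over time is needed.

### 1.1 Outline and Contributions

1. We prove lower bounds with the correct dependence on $k$ and $\sigma$, and a local lower bound with an exact constant (Theorems 1 and 2).
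2. Our main result bounds the policy-level regret of the greedy algorithm for every warm-up length, uniformly over all targets and without assuming bounded noise (Theorem 3).
3. We prove corresponding bounds for action-level regret (Theorem 4).
4. We compute the exact asymptotic policy-level KL regret. For Gaussian noise, it matches the local lower bound already at $M=1$ (Theorem 5).
5. We show that the dependence on the warm-up is sharp, and we locate three distinct thresholds for $M$ (Theorem 6 and Corollary 1).

**Table 1: Policy-level regret for $\sigma=1$ and large $T$**

| Regret | Pedramfar and Ravanbakhsh (2025), $M\asymp\log T$ | Ji et al. (2026), optimism | Theorem 3, $M=1$ | Lower bound |
|---|---|---|---|---|
| Simple TV | $\sqrt{\log T/(\alpha T)}$ | | $\sqrt{k/T}$ | $\sqrt{k/T}$ |
| Simple KL | $\alpha^{-2}\log T/T$ | | $k/T$ | $k/T$ |
| Cumulative KL | $\alpha^{-2}\log^2T$ | $\tilde O(k\log^2T)$, reverse KL | $k\log(T/k)$ | $k\log(T/k)$ |

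The KL rows cover both directions. The bound of Ji et al. holds with high probability, and the other bounds hold in expectation. Our cumulative bound omits the first $k$ steps; see Remark 1.

## 2 PROBLEM SETUP

An environment $\nu=(P_i)_{i=1}^k$ has $k\ge2$ arms with means $r_i\in\mathbb R$. Its target is $p=\operatorname{softmax}(r)$. We write $\nu\in\mathcal E^k_{\rm SG}(\sigma^2)$ if $\mathbb E_{x\sim P_i}e^{\theta(x-r_i)}\le e^{\theta^2\sigma^2/2}$ for all $i$ and all $\theta\in\mathbb R$. No bound on $r$ is assumed. We write $\nu_r$ for the environment with $P_i=\mathcal N(r_i,\sigma^2)$.

At step $t$, the learner plays an arm $a_t$ and observes a fresh sample $x_t\sim P_{a_t}$. Let $\hat\pi_t$ be the law of $a_t$ given the earlier actions and observations. Let $n_{t,i}$ count the pulls of arm $i$ in the first $t$ steps, and set $q_{t,i}=n_{t,i}/t$.

The letters $C$ and $c$ denote positive universal constants that may change from line to line. We use $\|\cdot\|_b$ for the $L^b$ norm of a random variable and $\log_+$ for $\max\{\log,0\}$.

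## 3 NOTIONS OF REGRET

We use the definitions of Pedramfar and Ravanbakhsh (2025). The distance $d(f,p)$ is total variation (TV), reverse KL $D_{\rm KL}(f\|p)$, or forward KL $D_{\rm KL}(p\|f)$. The *simple policy-level regret* and *simple action-level regret* are
$$\mathcal{SPR}_t=d(\hat\pi_t,p),\qquad \mathcal{SAR}_t=d(q_t,p).$$
Their sums over $t\le T$ are the *cumulative regrets* $\mathcal{CPR}_T$ and $\mathcal{CAR}_T$. A superscript indicates the distance, and the superscript KL means that the statement holds in both directions.

That paper also defines *environment* regrets, which average $\hat\pi_t$ or $q_t$ over the policy's randomness before applying $d$. By Jensen's inequality, all our upper bounds hold for those regrets too. We claim no lower bounds for them.

**Remark 1.** The forward-KL policy-level regret of a deterministic step is infinite. For the algorithm of Section 5, we therefore start policy-level sums at $t=Mk+1$. The omitted warm-up costs exactly $M(k-1)$ in TV and $M\sum_i\log(1/p_i)$ in reverse KL. Neither cost depends on $T$ when $M$ is fixed.

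## 4 LOWER BOUNDS

The lower bounds of Pedramfar and Ravanbakhsh (2025) are of order $1/\sqrt{kT}$ in TV and $1/(kT)$ in KL. The next theorem moves $k$ to the numerator. It uses one prior for all times, so it can be summed over any range of steps.

**Theorem 1.** *Draw $r\sim\mathcal N(0,I_k)$ and run any policy in $\nu_r$. For every $t\ge1$ and $f\in\{\hat\pi_t,q_t\}$,*
$$\mathbb E\,d^{\rm TV}(f,p)\ge c\Big(1+\frac t{k\sigma^2}\Big)^{-1/2},\qquad \mathbb E\,d^{\rm KL}(f,p)\ge c\Big(1+\frac t{k\sigma^2}\Big)^{-1}.$$

For policy-level reverse KL, this order is due to Ji et al. (2026). Appendix C gives a short proof that covers all the cases.

The second lower bound has an exact constant. It applies even to a learner that knows the rewards to any fixed precision.

**Theorem 2.** *For every $r^0\in\mathbb R^k$ and $\varepsilon>0$, there is a prior $\mu$ on $\{r:\max_i|r_i-r^0_i|\le\varepsilon\}$ such that every sequence of policies $(\pi^T)$ satisfies*
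$$\liminf_{T\to\infty}\frac1{\log T}\int\mathbb E\big[\mathcal{CPR}^{\rm KL}_T(\pi^T,\nu_r)\big]\,d\mu(r)\ge(1-\varepsilon)\frac{(k-1)\sigma^2}2 .$$
*This remains true if any fixed number of initial steps is omitted from the regret.*

The proof is in Appendix D.

## 5 OPTIMALITY OF THE GREEDY ALGORITHM

We analyze the algorithm of Pedramfar and Ravanbakhsh (2025) without modification. The case $M=1$ is their Greedy Active Sampling (GAS).

> **Algorithm 1: Greedy Active Sampling with Warm-up (GASW)**
>
> **Input:** an integer $M\ge1$.
> 1. In the first $Mk$ steps, pull each arm $M$ times.
> 2. At each later step $t$, draw $a_t$ from $\hat\pi_t=\operatorname{softmax}(\hat r_{t-1})$, where $\hat r_{t-1,i}$ is the mean of all earlier observations of arm $i$.

From now on, let
$$v:=\sigma^2/M.$$

**Theorem 3 (Main result).** *For every $M\ge1$, every $\nu\in\mathcal E^k_{\rm SG}(\sigma^2)$ and all $t,T>Mk$, Algorithm 1 satisfies*
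$$\mathbb E\,\mathcal{SPR}^{\rm KL}_t\le Ce^{v/2}\,\frac{k\sigma^2}t,\tag{1}$$
$$\mathbb E\,\mathcal{CPR}^{\rm KL}_T\le Ck\sigma^2\Big(\log\frac T{Mk}+e^{v/2}\Big),\tag{2}$$
$$\mathbb E\,\mathcal{SPR}^{\rm TV}_t\le C\Big(\sqrt{\frac{k\sigma^2}t}+e^{v/2}\,\frac{k\sigma^2}t\Big).\tag{3}$$

The proof is in Appendix E. For $M=\lceil\sigma^2\rceil$ and $T\ge2Mk$, the three bounds match Theorem 1 up to universal constants. For $M=1$, they match it up to a factor that depends only on $\sigma$.

The empirical distribution of the actions converges at the same rate in $k$ and $t$.

**Theorem 4.** *For every $M\ge1$, every $\nu\in\mathcal E^k_{\rm SG}(\sigma^2)$ and all $t\ge2Mk$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal{SAR}^{\text{f-KL}}_t\le Ce^{Cv}\frac{Mk}t,\qquad \mathbb E\,\mathcal{SAR}^{\rm TV}_t\le Ce^{Cv}\sqrt{\frac{Mk}t},$$
$$\mathbb E\,\mathcal{SAR}^{\text{r-KL}}_t\le Ce^{Cv}\frac Mt\Big(k+\sum_{i=1}^k\log_+\frac M{tp_i}\Big).$$

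The proof is in Appendix F. The last sum vanishes once $t\ge M/\alpha$. It cannot be dropped, because $n_{t,i}\ge M$ forces
$$t\,D_{\rm KL}(q_t\|p)\ge M\sum_i\Big(\log\frac M{tp_i}-1\Big)_+.$$
Apart from that sum, Theorem 4 matches Theorem 1 up to universal constants when $\sigma\ge1$ and $M=\lceil\sigma^2\rceil$.

Summing over $2Mk\le t\le T$ gives cumulative bounds $Ce^{Cv}\sqrt{MkT}$ in TV and $Ce^{Cv}Mk\log(T/(Mk))$ in KL. Reverse KL has the additional horizon-independent term $Ce^{Cv}M\sum_i\log_+^2(1/(kp_i))$.

We next identify the leading constant.

**Theorem 5.** *Fix $M\ge1$ and $\nu\in\mathcal E^k_{\rm SG}(\sigma^2)$, and let $\sigma_i^2$ be the variance of $P_i$. Then Algorithm 1 satisfies*
$$\lim_{t\to\infty}t\,\mathbb E\,\mathcal{SPR}^{\rm KL}_t=\lim_{T\to\infty}\frac{\mathbb E\,\mathcal{CPR}^{\rm KL}_T}{\log T}=\frac12\sum_{i=1}^k(1-p_i)\sigma_i^2 .$$

The proof is in Appendix G. In $\nu_r$, the limit is $(k-1)\sigma^2/2$ for every $r$. Since (2) is uniform in $r$, dominated convergence gives the same cumulative limit under every prior. Thus GAS attains the constant in Theorem 2. *With Gaussian noise, exploration beyond one pull per arm cannot improve the leading term of the cumulative KL regret throughout any neighborhood.*

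## 6 THE LENGTH OF THE WARM-UP

The warm-up matters when $\sigma$ is large, which corresponds to low temperature. Consider a KL-regularized bandit with target proportional to $\pi_{\rm ref}e^{\eta R}$ and 1-subgaussian noise. It is a sampling problem with $r=\eta R+\log\pi_{\rm ref}$ and $\sigma=\eta$, and its suboptimality is the reverse KL divided by $\eta$. By (1), greedy sampling after $\lceil\eta^2\rceil$ pulls per arm has expected suboptimality $O(\eta k/t)$ at every later step. This holds for arbitrary rewards and any full-support reference policy.

We now show that the factor $e^{v/2}$ is real. Let $\lambda:=T/(k\sigma^2)$, and let $\bar\Phi$ be the standard normal upper tail.

**Theorem 6.** *Suppose that $5\le x\le\min\{v,\log(v^2\lambda)\}$. There is an environment in $\mathcal E^k_{\rm SG}(\sigma^2)$ in which Algorithm 1 satisfies*
$$\mathbb E\,\mathcal{SPR}_t\ge c\,\frac{e^x\,\bar\Phi(x/\sqrt v)}{v^2\lambda}$$
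*for all three distances and all $Mk<t\le T$. In particular, if $v\ge5$ and $\lambda\ge e^v$, then the choice $x=v$ gives the lower bound $c\,v^{-5/2}e^{v/2}k\sigma^2/T$.*

Hence $e^{v/2}$ cannot be replaced by $e^{av}$ with $a<1/2$ in any of (1)–(3). Combining the upper and lower bounds gives three thresholds.

**Corollary 1.** *Fix $\varepsilon>0$, and let $(k,\sigma,M,T)$ vary with $\lambda\to\infty$ and $Mk\le T/2$. The worst-case expected regrets of Algorithm 1 over $\mathcal E^k_{\rm SG}(\sigma^2)$ behave as follows.*

| Regret | Optimal order | Attained if | Not attained if |
|---|---|---|---|
| $\mathcal{SPR}^{\rm KL}_T$ | $\lambda^{-1}$ | $M=\Omega(\sigma^2)$ | $M=o(\sigma^2)$ |
| $\mathcal{CPR}^{\rm KL}_T$ | $k\sigma^2\log\lambda$ | $M\ge\dfrac{\sigma^2}{2\log\log\lambda}$ | $M\le\dfrac{\sigma^2}{(2+\varepsilon)\log\log\lambda}$ |
| $\mathcal{SPR}^{\rm TV}_T$ | $\lambda^{-1/2}$ | $M\ge\dfrac{\sigma^2}{\log\lambda}$ | $M\le\dfrac{\sigma^2}{(1+\varepsilon)\log\lambda}$ |

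Both results are proved in Appendix H. None of the thresholds grows with the horizon, and two of them decrease.

These thresholds concern Algorithm 1 and the regret after its warm-up. When $\sigma$ is large and $T$ is moderate, the cost in Remark 1 can dominate, and an optimistic algorithm may have smaller total regret.

## A RELATED WORKS

### A.1 Optimistic sampling

Lu et al. (2018) studied forward-KL regret in adaptive importance sampling. Zhao et al. (2025) obtained polylogarithmic KL-regularized regret with function approximation.

For $k$ arms, rewards in $[0,1]$ and inverse temperature $\eta$, Ji et al. (2026) proved a high-probability bound $\tilde O(\eta k\log^2T)$ and a lower bound of order $\eta k\log(T/(\eta^2k))$. They suggested that an analysis in expectation might close the gap. At fixed temperature, Theorems 2 and 5 close it in expectation, including the leading constant for Gaussian noise. Wang and Zhang (2026) give a further lower bound that is valid for all $\eta$. Both papers use Bayesian lower-bound arguments, as we do.

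### A.2 Greedy sampling

Wu et al. (2025) analyze greedy sampling under preference feedback. Wang et al. (2026) prove a per-step bound $O(\eta e^{2\eta}\log(NT/\delta)/t)$, with probability $1-\delta$, for a class of $N$ bounded reward functions. Pedramfar and Ravanbakhsh (2026) treat both KL directions on general action spaces, with a factor exponential in the reward range for greedy rules. These models are more general than ours, since our argument uses the fact that each arm is estimated separately.

Algorithm 1 is also Boltzmann exploration at a fixed temperature, which Cesa-Bianchi et al. (2017) study for reward maximization.

### A.3 Urn models and adaptive designs

The continuous-time embedding in Appendix B is a classical device, due to Athreya and Karlin (1968) and to Rubin (see Davis, 1990). Bounding the expected wait of an underestimated arm is also central to the analysis of Thompson sampling by Agrawal and Goyal (2012).

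Sampling from an estimated target allocation is well known in clinical trials, where central limit theorems are available for fixed instances (Melfi et al., 2001; Hu and Zhang, 2004). The distributional limit in Appendix G is of that known kind. We add the moment bounds needed to pass to expected regret.

## B USEFUL LEMMAS

Let $g(a,b)=a\log(a/b)-a+b$. For probability vectors, $D_{\rm KL}(f\|f')=\sum_ig(f_i,f'_i)$. The function $g$ is convex in each argument. Taylor's theorem and the inequality $\log y\le y-1$ give
$$\frac{(a-b)^2}{2\max\{a,b\}}\le g(a,b)\le\frac{(a-b)^2}b.\tag{4}$$
We also set $h(y)=e^{2y}-1-2y$, so that $0\le h(y)\le2y^2e^{2|y|}$.

**Lemma 1.** *Let $p'_i\propto p_ie^{y_i}$ and $J=D_{\rm KL}(p'\|p)+D_{\rm KL}(p\|p')$. Then*
$$J\le\log\sum_ip_ie^{2y_i}-2\sum_ip_iy_i\le\sum_ip_ih(y_i).$$
*Moreover, $J\le\max_iy_i^2$ and $d^{\rm TV}(p',p)\le\sum_ip_i\sqrt{h(y_i)}$.*

*Proof.* The function $\Lambda(\theta)=\log\sum_ip_ie^{\theta y_i}-\theta\sum_ip_iy_i$ is convex and nonnegative, with $\Lambda'(0)=0$. We have
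$$J=\sum_i(p'_i-p_i)y_i=\Lambda'(1)\le\Lambda(2)-\Lambda(1)\le\Lambda(2).$$
Together with $\log z\le z-1$, this proves the first claim. The second holds because $\Lambda''(\theta)$ is the variance of $y$ under a probability vector.

For the third, let $W=\sum_ip_ie^{y_i}$. The triangle inequality gives
$$2d^{\rm TV}(p',p)\le|W-1|+\sum_ip_i|e^{y_i}-1|\le2\sum_ip_i|e^{y_i}-1|.$$
Finally, $h(y)-(e^y-1)^2=2(e^y-1-y)\ge0$. ∎

Draw an infinite sequence of observations for each arm in advance, and reveal its $n$-th term at the $n$-th pull. This does not change the law of the history. Let $\xi_{i,n}$ be the mean of the first $n$ terms minus $r_i$. We call the array $(\xi_{i,n})$ *the noise*. When discussing one arm, we drop the index $i$. Define
$$v_n=\sigma^2/n,\qquad \xi_n^*=\sup_{j\ge n}|\xi_j|,\qquad H_n=\sup_{j\ge n}h(\xi_j).$$

**Lemma 2.** *For all $n\ge1$ and $b\ge1$:*

1. *$\|\xi_n^*\|_b\le C\sqrt{bv_n}$ and $\|e^{\xi^*_n}\|_b\le Ce^{bv_n}$.*
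2. *If $v_n\le1$, then $\|H_n\|_2\le Cv_n$.*
3. *$\mathbb E[e^{-\xi_n}(1+H_n)]\le C(1+v_n)e^{v_n/2}$.*

*Proof.* Let $x>0$ and $0\le\theta\le2x/v_n$. The process $\exp(\theta j(\xi_j-x)/n)$, indexed by $j\ge n$, is a nonnegative supermartingale. By Ville's maximal inequality,
$$\mathbb P\Big(\sup_{j\ge n}\xi_j>x\,\Big|\,\xi_n\Big)\le e^{\theta(\xi_n-x)}.\tag{5}$$
Take $\theta=x/v_n$, take expectations, and repeat the argument for $-\xi$. This gives $\mathbb P(\xi_n^*>x)\le2e^{-x^2/(2v_n)}$. Integrating this tail proves part 1. Part 2 follows from part 1, the bound $H_n\le2(\xi_n^*)^2e^{2\xi_n^*}$ and Hölder's inequality.

For part 3, note that $1+H_n\le\sup_{j\ge n}e^{2\xi_j}+2\xi_n^*$. Multiply (5) by $e^{-\xi_n}$, take expectations, and choose $\theta=\min\{2x/v_n,\,1+x/v_n\}$. We obtain
$$\mathbb E\Big[e^{-\xi_n}\mathbf 1\{\sup_{j\ge n}\xi_j>x\}\Big]\le e^{-\theta x+(\theta-1)^2v_n/2}=\exp\Big(\frac{v_n}2-2x-\frac{(x-v_n)_+^2}{2v_n}\Big).$$
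Integrating against $2e^{2x}dx$ over $x>0$ and adding $\mathbb Ee^{-\xi_n}\le e^{v_n/2}$ gives
$$\mathbb E\Big[e^{-\xi_n}\sup_{j\ge n}e^{2\xi_j}\Big]\le e^{v_n/2}\big(1+2v_n+\sqrt{2\pi v_n}\big).$$
For the remaining term, apply Hölder's inequality with exponents $1+1/(1+v_n)$ and $2+v_n$:
$$\mathbb E[e^{-\xi_n}\xi_n^*]\le e^{(v_n+1)/2}\cdot C\sqrt{(2+v_n)v_n}.\qquad∎$$

We now construct the embedding. Let $U_{i,n}$ be independent standard exponential variables, independent of the noise. For $n\ge M$ and $u\ge0$, set
$$D_{i,n}=U_{i,n}e^{-\xi_{i,n}},\qquad S_{i,n}=\sum_{j=M}^nD_{i,j},\qquad N_i(u)=\min\{n\ge M:S_{i,n}>u\},$$
and let $S_{i,M-1}=0$. By the strong law of large numbers, $\xi_{i,n}\to0$ and $S_{i,n}/n\to1$ almost surely. Hence $N_i(u)$ is finite and $N_i(u)/u\to1$.

**Lemma 3.** *Let $\tau_m$ be the time of the $m$-th jump of the process $s\mapsto(N_i(p_is))_{i\le k}$, with $\tau_0=0$. Algorithm 1 can be realized so that $n_{Mk+m,i}=N_i(p_i\tau_m)$ for all $i$ and all $m\ge0$.*

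*Proof.* Given the noise, the coordinates are independent birth processes started at $M$. Coordinate $i$ leaves state $n$ at rate $p_ie^{\xi_{i,n}}$. From state $(n_1,\dots,n_k)$, the next jump is therefore in coordinate $i$ with probability proportional to $e^{r_i+\xi_{i,n_i}}$. This is the sampling rule of Algorithm 1. ∎

We use this realization in Appendices E–G.

## C PROOF OF THEOREM 1

Given the first $t$ actions and observations, $f$ is fixed. Conditionally on these data, the $r_i$ are independent Gaussians with variances $(1+n_{t,i}/\sigma^2)^{-1}$.

Let $Y_i=\frac1{k-1}\sum_{j\ne i}e^{r_j}$. Under the prior, $\mathbb EY_i=\sqrt e$, and Jensen's inequality gives $\mathbb EY_i^{-1}\le\sqrt e$. By Markov's inequality, the event
$$G_i=\{|r_i|\le3,\ 1/20\le Y_i\le20\}$$
has probability at least $0.8$. On $G_i$, we have $\partial p_i/\partial r_i=p_i(1-p_i)\ge c_0/k$ for a universal $c_0>0$.

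Fix $\delta>0$. Condition on the data and on $(r_j)_{j\ne i}$, with $Y_i\in[1/20,20]$. The set of $r_i\in[-3,3]$ for which $|p_i-f_i|\le c_0\delta/k$ has length at most $2\delta$. Its conditional probability is therefore at most $\delta\sqrt{1+n_{t,i}/\sigma^2}$. Since $\sum_in_{t,i}=t$, Jensen's inequality gives
$$\frac1k\sum_i\mathbb P\big(|p_i-f_i|>c_0\delta/k\big)\ge0.8-\delta\sqrt{1+t/(k\sigma^2)}.$$
Choosing $\delta=0.4(1+t/(k\sigma^2))^{-1/2}$ yields $\mathbb E\,d^{\rm TV}(f,p)\ge0.2c_0\delta$. The KL bounds follow from the inequalities of Pinsker and Jensen. ∎

## D PROOF OF THEOREM 2

We use the van Trees argument (Gill and Levit, 1995), together with the fact that low regret constrains the allocation of pulls.

Let $p^0=\operatorname{softmax}(r^0)$ and $0<\delta\le\varepsilon$. Let $\mu$ be the product of the densities $\delta^{-1}\cos^2(\pi(r_j-r_j^0)/(2\delta))$ on $|r_j-r_j^0|\le\delta$. Each factor has the same finite Fisher information $\mathcal I$. All expectations in this proof include $r\sim\mu$.

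*Reduction to squared error.* On the support of $\mu$, we have $p_i\in[e^{-2\delta}p_i^0,e^{2\delta}p_i^0]$. Let $f_i$ be the projection of $\hat\pi_{t,i}$ onto this interval. Replacing $\hat\pi_{t,i}$ by $f_i$ increases neither $g(\hat\pi_{t,i},p_i)$ nor $g(p_i,\hat\pi_{t,i})$. By (4),
$$\mathcal{SPR}^{\rm KL}_t\ge\frac{e^{-2\delta}}2\sum_i\frac{(f_i-p_i)^2}{p_i^0}.$$

*The information inequality.* The derivative in $r_j$ of the joint log-density of $r$ and the history before step $t$ is
$$\zeta_j=\partial_j\log\mu(r)+\sigma^{-2}\sum_{s<t}\mathbf 1\{a_s=j\}(x_s-r_j).$$
The prior terms are independent and centered. Given $r$, the sums are orthogonal martingales. Hence the $\zeta_j$ are orthogonal in $L^2$, and $\mathbb E\zeta_j^2=\mathcal I+\mathbb En_{t-1,j}/\sigma^2$.

Since $\mu$ vanishes on the boundary of its support, integration by parts gives $\mathbb E[(f_i-p_i)\zeta_j]=\mathbb E\,\partial_jp_i$. Bessel's inequality now yields
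$$\mathbb E\,\mathcal{SPR}^{\rm KL}_t\ge\frac{e^{-2\delta}}2\sum_j\frac{w_j}{\mathcal I+\mathbb En_{t-1,j}/\sigma^2},\qquad w_j:=\sum_i\frac{(\mathbb E\,\partial_jp_i)^2}{p_i^0}.\tag{6}$$
Because $\partial_jp_i=p_i(\mathbf 1\{i=j\}-p_j)$, we have $w_j\to p_j^0(1-p_j^0)$ as $\delta\to0$.

*The allocation.* Let $R_T$ be the expected cumulative regret with the first $t_0$ steps omitted. It suffices to consider horizons for which $R_T\le k\sigma^2\log T$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathbb En_{t-1,j}\le t_0+e^{2\delta}p_j^0t+\sqrt{tR_T/2}.$$
Uniformly over $\log^2T\le t\le T$, the $j$-th denominator in (6) is therefore at most $(1+o(1))e^{2\delta}p_j^0t/\sigma^2$. Summing (6) over this range gives
$$\frac{R_T}{\log T}\ge(1-o(1))\frac{e^{-4\delta}\sigma^2}2\sum_j\frac{w_j}{p_j^0}.$$
The last sum tends to $k-1$ as $\delta\to0$. A sufficiently small $\delta$ proves the theorem. ∎

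## E PROOF OF THEOREM 3

Let $J_t=D_{\rm KL}(\hat\pi_t\|p)+D_{\rm KL}(p\|\hat\pi_t)$. For $t>Mk$, Lemma 1 applies to $\hat\pi_t$ with $y_i=\xi_{i,n_{t-1,i}}$. We first bound the error of one arm in continuous time. The two subsequent lemmas return us to discrete time.

**Lemma 4 (One arm).** *There are nonnegative random functions $A$ and $B$ on $(0,\infty)$, with $B$ nonincreasing, such that for every $u>0$,*
$$H_{N(u)}\le A(u)\quad\text{or}\quad1+H_{N(u)}\le B(u).$$
*They satisfy*
$$\mathbb EA(u)\le\frac{C\sigma^2}u,\qquad u\,\mathbb EB(u)\le\mathbb E\int_0^\infty B(w)\,dw\le C\sigma^2e^{v/2}.$$

*Proof.* Let $n_0=\max\{M,\lceil\sigma^2\rceil\}$. Call an index $n\ge M$ *irregular* if $n<n_0$ or $\xi_n<-1$. Let $I_n$ be the sum of $D_j$ over irregular $j\le n$, so that $I_{M-1}=0$. Let
$$\Pi(z)=\max\{l\ge0:U_{n_0}+\dots+U_{n_0+l-1}\le z\}.$$
This is a unit-rate Poisson process, independent of the noise. Define
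$$A(u)=H_{n_0+\Pi(u/(2e))},\qquad B(u)=\sup\{1+H_n:I_n>u/2\},$$
where the supremum of the empty set is $0$.

Write $N=N(u)$. Every regular index $j$ has $D_j\le eU_j$, so
$$u<S_N\le I_N+e\sum_{j=n_0}^NU_j .$$
If $I_N>u/2$, then $1+H_N\le B(u)$. Otherwise the last sum exceeds $u/(2e)$. In that case $N\ge n_0+\Pi(u/(2e))$, and hence $H_N\le A(u)$.

Since $v_n\le1$ for $n\ge n_0$, Lemma 2(2) and independence give
$$\mathbb EA(u)\le C\sigma^2\,\mathbb E\frac1{1+\Pi(u/(2e))}\le\frac{C\sigma^2}u.$$
Here we used $\mathbb E(1+\Pi(z))^{-1}=(1-e^{-z})/z$.

Because $H_n$ is nonincreasing, $B(u)=1+H_n$ whenever $I_{n-1}\le u/2<I_n$. Therefore
$$\mathbb E\int_0^\infty B(w)\,dw=2\sum_{n\ge M}\mathbb E\big[e^{-\xi_n}(1+H_n)\mathbf 1\{n\text{ irregular}\}\big].$$
We split this sum at $n_0$.

Any index with $M\le n<n_0$ has $v_n>1$. If there are such indices, Lemma 2(3) bounds their total contribution by a constant times
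$$\sum_{M\le n<\sigma^2}v_ne^{v_n/2}\le ve^{v/2}+\sigma^2\int_1^v\frac{e^{w/2}}w\,dw\le3\sigma^2e^{v/2}.$$

For $n\ge n_0$, Hölder's inequality bounds the $n$-th term by
$$\|e^{-\xi_n}\|_4\,\|1+H_n\|_2\,\mathbb P(\xi_n<-1)^{1/4}\le Ce^{-n/(8\sigma^2)}.$$
These terms sum to at most $C\sigma^2$.

Finally, $uB(u)\le\int_0^\infty B(w)\,dw$ by monotonicity. ∎

**Lemma 5 (The clock).** *For $m\ge1$ and $s_m=m/(4e)$,*
$$\mathbb P(\tau_m<s_m)\le C\Big(\frac{1+k\sigma^2}m\Big)^4 .$$

*Proof.* Let $K_i$ be the number of indices $n\ge M$ with $\xi_{i,n}>1$. By Minkowski's inequality,
$$\|K_i\|_4\le\sum_{n\ge1}e^{-n/(8\sigma^2)}\le8\sigma^2.$$
In every other state $n$, arm $i$ waits at least $U_{i,n}/(ep_i)$. Given the noise, the total number of jumps out of these other states by time $s_m$ is thus at most a Poisson variable $Y$ with mean $\sum_iep_is_m=m/4$.

If $\tau_m<s_m$, then $\sum_iK_i+Y\ge m$. The Markov and Chernoff inequalities give
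$$\mathbb P\Big(\sum_iK_i\ge\frac m2\Big)\le\Big(\frac{16k\sigma^2}m\Big)^4,\qquad \mathbb P\Big(Y\ge\frac m2\Big)\le\Big(\frac e4\Big)^{m/4}\le\frac C{m^4}.\qquad∎$$

**Lemma 6 (A bound at all times).** *For every $t>Mk$, we have $\|J_t\|_2\le Cv$.*

*Proof.* If $v\le1$, use $J_t\le\sum_ip_iH_{i,M}$ and Lemma 2(2).

Otherwise, let $X=\sum_ip_ie^{2\xi^*_{i,M}}$. Lemma 1 and Jensen's inequality give
$$J_t\le\log X+2\sum_ip_i\xi^*_{i,M}\le2\log X.$$
By Lemma 2(1), $\log\mathbb EX\le Cv$. Markov's inequality gives $\mathbb P(\log X>\log\mathbb EX+z)\le e^{-z}$ for $z>0$. Hence $\|\log X\|_2\le Cv$. ∎

*Proof of Theorem 3.* Let $m=t-1-Mk$, so that $n_{t-1,i}=N_i(p_i\tau_m)$.

First suppose that $m<Mk$. Then $t\le2Mk$, and Lemma 6 gives $\mathbb EJ_t\le Cv\le Ck\sigma^2/t$. This proves (1), and Pinsker's inequality gives (3). Together, these steps contribute at most $CMkv=Ck\sigma^2$ to (2).

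Now let $m\ge Mk$, so that $t\le3m$. Note that $1+k\sigma^2\le Mk(1+v)$. Lemmas 5 and 6 and the Cauchy–Schwarz inequality give
$$\beta_m:=\mathbb E[J_t\mathbf 1\{\tau_m<s_m\}]\le Cv(1+v)^2\Big(\frac{Mk}m\Big)^2=C(1+v)^2\,\frac{k\sigma^2}m\cdot\frac{Mk}m.\tag{7}$$
On the event $\tau_m\ge s_m$, we have $h(\xi_{i,n_{t-1,i}})\le H_{i,N_i(p_is_m)}$ for every $i$. By Lemmas 1 and 4,
$$\mathbb EJ_t\le\sum_ip_i\mathbb EA_i(p_is_m)+\sum_ip_i\mathbb EB_i(p_is_m)+\beta_m.\tag{8}$$

*Simple KL regret.* When we insert the bounds of Lemma 4 into (8), the factors $p_i$ cancel. The first sum is at most $Ck\sigma^2/m$, and the second is at most $Ce^{v/2}k\sigma^2/m$. Since $(1+v)^2\le Ce^{v/2}$, this proves (1).

*Cumulative KL regret.* Sum (8) over $m\ge Mk$ with $t\le T$. The first term contributes at most $Ck\sigma^2(1+\log(T/(Mk)))$. For the second, monotonicity gives
$$\sum_{m\ge1}p_iB_i(p_is_m)\le4e\int_0^\infty B_i(w)\,dw,$$
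so it contributes at most $Ck\sigma^2e^{v/2}$. By (7), the third contributes at most $C(1+v)^2k\sigma^2$. This proves (2).

*Total variation.* On $\{\tau_m\ge s_m\}$, use Lemma 1 and the consequence $\sqrt{H_{N(u)}}\le\sqrt{A(u)}+B(u)$ of Lemma 4. On the complement, use Pinsker's inequality. This gives
$$\mathbb E\,\mathcal{SPR}_t^{\rm TV}\le\frac{C\sigma}{\sqrt m}\sum_i\sqrt{p_i}+Ce^{v/2}\frac{k\sigma^2}m+\sqrt{\beta_m}.$$
Here $\sum_i\sqrt{p_i}\le\sqrt k$. By (7), $\sqrt{\beta_m}$ is at most $C\sqrt{k\sigma^2/m}$ if $v\le1$, and at most $C\sqrt v\,k\sigma^2/m$ if $v>1$. This proves (3). ∎

## F PROOF OF THEOREM 4

In this appendix, $X\lesssim Y$ means $X\le Ce^{Cv}Y$. The following lemma controls the count of one arm at all times simultaneously.

**Lemma 7.** *For each $w>0$, there are nonnegative random variables $V$ and $\Theta$ with $\|V\|_2+\|\Theta\|_2\lesssim M$ such that, for all $u>0$:*

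1. *$(N(u)-u)^2/N(u)\le\Theta\max\{u/w,w/u\}$.*
2. *If $N(u)>2u$, then $N(u)\le4V$.*

*Proof.* Let $\Delta_n=1+\max_{M-1\le j\le n}|S_j-j|$. We have
$$S_j-j=-(M-1)+\sum_{l=M}^j(U_l-1)+\sum_{l=M}^jU_l(e^{-\xi_l}-1).$$
Lemma 2(1) and the bound $|e^y-1|\le|y|e^{|y|}$ give $\|e^{-\xi_l}-1\|_8\lesssim\sigma/\sqrt l$. Apply the Doob and Marcinkiewicz–Zygmund inequalities to the first sum, and Minkowski's inequality to the second. For $n\ge M$, this yields
$$\|\Delta_n\|_8\lesssim M+(1+\sigma)\sqrt n\lesssim\sqrt{Mn}.$$

For $l\ge0$, let $b_l=2^lM$ and $V_l=\Delta_{2b_l}^2/b_l$, so that $\|V_l\|_4\lesssim M$. Define
$$V=\sum_{l\ge0}\frac{4V_l^2}{b_l},\qquad \Theta=V+4\sum_{l\ge0}V_l\min\Big\{\frac{b_l}w,\frac w{b_l}\Big\}.$$
The norm bounds follow from Minkowski's inequality by summing geometric series.

Fix $u$, write $N=N(u)$, and choose $l$ with $b_l\le N<2b_l$. Since $S_{N-1}\le u<S_N$, we have $|N-u|\le\Delta_N$. Hence $(N-u)^2/N\le V_l$.

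If $N\notin[u/2,2u]$, then
$$b_l/4\le N/4\le(N-u)^2/N\le V_l.$$
It follows that $V_l\le4V_l^2/b_l\le V$, which proves both claims in this case.

If $N\in[u/2,2u]$, then $b_l\in[u/4,2u]$. Hence $4\min\{b_l/w,w/b_l\}\ge\min\{u/w,w/u\}$, which proves the first claim. ∎

*Proof of Theorem 4.* Let $m=t-Mk\ge t/2$. The TV bound follows from the forward-KL bound by Pinsker's inequality, so we only treat the two divergences.

If $m\le4$, then $t\le8$. In this case the claims follow from $D_{\rm KL}(p\|q_t)\le\log t$ and
$$D_{\rm KL}(q_t\|p)\le\log\frac1\alpha\le\log t+\sum_i\log_+\frac M{tp_i}.$$

Now let $m\ge5$, $\tau=\tau_m$ and $\rho=\max\{\tau/t,t/\tau\}$. Set $Z=\sum_ip_ie^{\xi^*_{i,M}}$. The total jump rate always lies in $[1/Z,Z]$, where the lower bound follows from the Cauchy–Schwarz inequality. Given the noise, the holding times multiplied by their total rates are independent standard exponentials. Thus $\Gamma/Z\le\tau\le\Gamma Z$, where $\Gamma\sim\mathrm{Gamma}(m,1)$ is independent of $Z$. Since $\mathbb E\Gamma^{\pm4}\le Cm^{\pm4}$ for $m\ge5$, Lemma 2(1) gives $\|\rho\|_4\lesssim1$.

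Write $n_i=n_{t,i}$ and $u_i=p_i\tau$, so that $n_i=N_i(u_i)$. Apply Lemma 7 to arm $i$ with $w=p_it$, and call the resulting variables $V^{(i)}$ and $\Theta^{(i)}$. Then $(n_i-u_i)^2/n_i\le\rho\Theta^{(i)}$. Direct calculation gives
$$\sum_ig(u_i,n_i)=\tau D_{\rm KL}(p\|q_t)+g(\tau,t),\qquad \sum_ig(n_i,u_i)=tD_{\rm KL}(q_t\|p)+g(t,\tau).$$

The first identity and (4) imply $D_{\rm KL}(p\|q_t)\le\rho^2t^{-1}\sum_i\Theta^{(i)}$. By the Cauchy–Schwarz inequality, its expectation is $\lesssim Mk/t$.

For reverse KL, consider each arm separately. If $n_i\le2u_i$, then (4) gives $g(n_i,u_i)\le2\rho\Theta^{(i)}$. Otherwise $n_i\le4V^{(i)}$, and
$$g(n_i,u_i)\le n_i\log\Big(\frac{n_i}M\cdot\frac M{tp_i}\cdot\frac t\tau\Big)\le4V^{(i)}\Big(\frac{4V^{(i)}}M+\log_+\frac M{tp_i}+\rho\Big).$$
Hence $\mathbb Eg(n_i,u_i)\lesssim M(1+\log_+(M/(tp_i)))$. Summing over $i$ in the second identity completes the proof. ∎

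## G PROOF OF THEOREM 5

*Convergence in distribution.* Almost surely, $\tau_m\to\infty$ and $N_i(u)/u\to1$. Lemma 3 therefore gives $n_{t,i}/t\to p_i$.

Let $y_{t,i}=\xi_{i,n_{t-1,i}}$. We follow the argument of Anscombe (1952). By Kolmogorov's inequality, the partial sums $n\xi_{i,n}$ vary by more than $\varepsilon\sqrt t$ over the window $|n-p_it|\le\delta t$ with probability at most $C\sigma^2\delta/\varepsilon^2$ for large $t$. The count $n_{t-1,i}$ lies in this window with probability tending to one. Letting $\delta\to0$ shows that $\sqrt t\,(y_{t,i}-\xi_{i,\lceil p_it\rceil})\to0$ in probability.

By the central limit theorem, $\sqrt t\,y_t$ converges in law to a vector $G$ with independent coordinates $G_i\sim\mathcal N(0,\sigma_i^2/p_i)$. Both divergences equal $\frac12\operatorname{Var}_p(y_t)+O(\max_i|y_{t,i}|^3)$, where $\operatorname{Var}_p(y)=\sum_ip_iy_i^2-(\sum_ip_iy_i)^2$. Thus $t\,\mathcal{SPR}^{\rm KL}_t$ converges in law to $\frac12\operatorname{Var}_p(G)$, whose mean is $\frac12\sum_i(1-p_i)\sigma_i^2$.

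*Uniform integrability.* By Lemma 1, it suffices to show that $\|\sqrt t\,y_{t,i}\|_4$ stays bounded for each $i$. We have
$$\sqrt t\,|y_{t,i}|\le\frac t{n_{t-1,i}}\cdot\frac{\max_{n\le t}n|\xi_{i,n}|}{\sqrt t}.$$
The second factor is bounded in $L^8$ by Doob's inequality and subgaussianity.

Given the noise, every step after the warm-up selects arm $i$ with probability at least $\gamma=p_i\exp(-2\max_j\xi^*_{j,M})$. So $n_{t-1,i}$ stochastically dominates $1+X$, where $X\sim\mathrm{Bin}(m,\gamma)$ and $m=t-1-Mk$. Moreover,
$$\mathbb E[(1+X)^{-8}\mid\gamma]\le\mathbb E\Big[\frac{8!}{(X+1)\cdots(X+8)}\,\Big|\,\gamma\Big]\le\frac{8!}{(m\gamma)^8}.$$
By Lemma 2(1), $\mathbb E\gamma^{-8}<\infty$. Hence the first factor is also bounded in $L^8$.

The expectations therefore converge, which proves the first limit. The second follows by summing over $t$. ∎

## H PROOF OF THEOREM 6 AND COROLLARY 1

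*Proof of Theorem 6.* Let arm 1 be noiseless. Give each arm $i\ge2$ Gaussian noise of variance $\sigma^2$ and target probability
$$p_i=\frac{Me^{x-3}}{4vT}=\frac{e^{x-3}}{4kv^2\lambda}.$$
Since $e^x\le v^2\lambda$, the remaining probability $p_1$ is at least $1/2$. Arm 1 has no estimation error, so $\hat\pi_{t,i}\le2p_i\exp(\xi_{i,n_{t-1,i}})$ after the warm-up.

Fix $i\ge2$ and let $\ell=\lfloor M/v\rfloor$. Let $F_i$ be the event that $\xi_{i,M}\le-x$ and that all partial sums of the next $\ell$ noise terms are at most $2M$. These two conditions are independent. Since $\ell\sigma^2\le M^2$, Kolmogorov's inequality gives
$$\mathbb P(F_i)\ge\tfrac34\bar\Phi(x/\sqrt v).$$
On $F_i$, every $n$ with $M\le n\le M+\ell$ satisfies
$$\xi_{i,n}\le-\frac{(x-2)M}n\le-\frac{(x-2)v}{v+1}\le3-x,$$
where the last step uses $x\le v$.

Condition on a realization of the noise in $F_i$. While arm $i$ has at most $M+\ell$ observations, it is chosen with probability at most $2p_ie^{3-x}=M/(2vT)$. The expected number of pulls made from these states by time $T$ is therefore at most $M/(2v)\le(\ell+1)/2$. Leaving these states takes $\ell+1$ such pulls. By Markov's inequality, the arm stays in them until time $T$ with probability at least $1/2$.

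Consequently, with probability at least $\frac38\bar\Phi(x/\sqrt v)$, we have $\hat\pi_{t,i}\le2e^{-2}p_i\le p_i/2$ for all $Mk<t\le T$. Each of $|a-b|$, $g(a,b)$ and $g(b,a)$ is nonnegative, and is at least $cb$ when $a\le b/2$. Summing over the $k-1\ge k/2$ noisy arms proves the first claim.

The second claim follows from $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$. ∎

*Proof of Corollary 1.* Let $L=\log\lambda$. The three sufficient conditions say that $v=O(1)$, $v\le2\log L$ and $v\le L$, respectively. Substitute them into (1)–(3), using $\log(T/(Mk))=L+\log v$. This gives the stated orders, which are optimal by Theorem 1.

Each condition in the last column implies $v\to\infty$. Apply Theorem 6 with $x=\min\{v,L+2\log v\}$, and let $b$ be the resulting lower bound on simple regret. The cumulative regret is then at least $bT/2=k\sigma^2\lambda b/2$. There are two cases.

- **Case 1: $x=v$.** Then $\lambda b\ge c\,v^{-5/2}e^{v/2}$.
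- **Case 2: $x=L+2\log v<v$.** Then $v>L$ and $x/\sqrt v\le L/\sqrt v+2$. Hence $b=c\,\bar\Phi(x/\sqrt v)\ge\lambda^{-L/(2v)-o(1)}\ge\lambda^{-1/2-o(1)}$.

In both cases $\lambda b\to\infty$, which proves the first row. If $v\ge(2+\varepsilon)\log L$, then $\lambda b/L\to\infty$ in both cases, which proves the second row. If $v\ge(1+\varepsilon)L$, then Case 2 eventually applies and gives $b\ge\lambda^{-1/(2+2\varepsilon)-o(1)}$. Thus $\sqrt\lambda\,b\to\infty$, which proves the third row. ∎
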